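\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Eit}{E_{\mathrm{it}}}
\newcommand{\Eend}{E_{\mathrm{end}}}
\newcommand{\Eavg}{E_{\mathrm{avg}}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Error Bounds for Cyclic Relaxed Incremental Methods\\ with Constant Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Andersen and Hansen showed that their relaxed incremental proximal gradient methods, run in cyclic order with constant step size $t$ and relaxation parameter $\rho$, minimize a sum of $m$ convex Lipschitz functions to within about $\frac12\rho t m^2G^2$. Here $G$ is the sum of the Lipschitz constants of the proximal and explicit parts of a component. The factor $\frac12$ goes back to Nedi\'c and Bertsekas. We prove that for fixed $\rho$ and $m\to\infty$ the sharp factor is $2/\pi^2$, and we find the exact worst case of the incremental subgradient method for every $m\ge2$. For the averaged iterate on unconstrained problems, we find the exact worst case for every $m\ge2$ and $\rho\in(0,2]$. In that setting, for $m\ge3$, no constant choice of $t$ and $\rho$ guarantees an error after $\ell$ cycles that is asymptotically smaller than $GR\sqrt{m\cot(\pi/m)/(2\ell)}$, where $R$ bounds the initial distance to a solution. The purely proximal method attains this limit with $\rho=2/(1+\cot(\pi/m))$.

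\bigskip
\noindent
\textbf{Keywords}\quad Incremental methods, row-action methods, relaxation, worst-case analysis
\end{abstract}

\section{Introduction}

Row-action methods such as ART reconstruct a tomographic image by visiting the measurements one at a time. Many of them are incremental methods for a convex problem
\begin{equation}\label{e-problem}
\mbox{minimize}\quad f(x)=\sum_{i=1}^m\bigl(g_i(x)+h_i(x)\bigr)\qquad\mbox{subject to}\quad x\in\mathcal C,
\end{equation}
in which each step uses the proximal operator of one $g_i$ and a subgradient of one $h_i$. With a constant step size, such a method generally does not reach the optimal value $f^\star$, and its accuracy is described by a bound on the error that remains.

Let the functions $g_i$ and $h_i$ have Lipschitz constants $c_g$ and $c_h$, and put $G=c_g+c_h$. For the cyclic incremental subgradient method with step size $t$, Nedi\'c and Bertsekas \cite{NB} bounded the remaining error by $\frac12tm^2G^2$, and they showed by an example that the order $m^2$ is unavoidable. Bertsekas \cite{Ber} extended the bound to proximal steps. Andersen and Hansen \cite{AH} introduced a relaxation parameter $\rho$. For their methods R-IPG1 and R-IPG2 with $c_g=c_h=c$, they obtained
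\begin{equation}\label{e-AH}
\liminf_{k\to\infty}f(x_k)\le f^\star+\tfrac12\beta\rho tm^2c^2,\qquad \beta=4+O\bigl(1/(\rho m)\bigr).
\end{equation}
The leading term is again $\frac12\rho tm^2G^2$. It depends on $\rho$ only through the product $\rho t$, and the choice of the parameters is left open in \cite{AH}. More recent work gives orders of convergence for the last iterate and for shuffled orders \cite{CD,LZ}. Exact worst-case constants are known for the nonincremental subgradient method \cite{DT,ZG}, but we are not aware of any for the cyclic methods with general $m$.

Our goal is to determine how far \eqref{e-AH} can be improved and how much relaxation can gain. All results concern cyclic order and constant parameters.
\begin{enumerate}
\item[(i)] For both methods, with or without constraints, the best constant in \eqref{e-AH} is
\[
\beta=\frac{16}{\pi^2}+\frac{4(\rho-1)}{\rho m}+O\Bigl(\frac{\ln m}{\rho^2m^2}\Bigr).
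\]
For the incremental subgradient method, the worst limiting error is exactly $\frac12tG^2\bigl(m+\csc^2\frac{\pi}{2m}\bigr)$ for every $m\ge2$.
\item[(ii)] For the averaged iterate on unconstrained problems, we find the exact worst limiting error for all $m\ge2$ and $\rho\in(0,2]$. For $m\ge3$ we also find the exact asymptotic constant in the $O(1/\sqrt\ell)$ bound after $\ell$ cycles. When $c_h=0$, the optimal relaxation parameter for this criterion is $\rho=2/(1+\cot(\pi/m))$. For large $m$ it halves the number of cycles that the unrelaxed method needs, and no member of the family gains more.
\end{enumerate}

The lower bounds come from problems on which the iterates run around a regular $m$-gon. L\"uk\H{o} \cite{Luk} showed that this polygon maximizes mean chord lengths among closed equilateral $m$-gons; see \cite{ACFGH} for a Fourier treatment of closed curves. This does not suffice for (i), because subgradient iterates need not return to their starting point after a cycle. The main new tool is a chord inequality, with the same constants, for paths that do not close.

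Section~\ref{s-frame} describes the methods, and Section~\ref{s-orbits} constructs the examples. Section~\ref{s-iter} treats the iterates, Section~\ref{s-avg} treats averaging and relaxation, and Section~\ref{s-concl} concludes. The longer proofs are in the appendices.

\textit{Notation.} The Euclidean norm is $\|\cdot\|$, and $\mathcal P_{\mathcal C}$ is the projection on $\mathcal C$. We identify $\reals^2$ with $\mathbb C$, so that $\ip uv=\operatorname{Re}(\bar uv)$. We write $\zeta=e^{2\pi\ii/m}$ and
\[
\kappa=\cot\frac\pi m,\qquad C_j=\frac{\sin(\pi j/m)}{\sin(\pi/m)},\qquad K=\sum_{j=0}^{m-1}C_j=\frac12\csc^2\frac{\pi}{2m}\ge\frac{2m^2}{\pi^2}.
\]
The numbers $C_j$ are the chord lengths of the regular $m$-gon with unit sides.

\section{The Optimization Framework}\label{s-frame}

\subsection{The Relaxed Methods}

The following assumption is in force throughout.

\begin{assumption}\label{a-main}
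We have $m\ge2$. The functions $g_i,h_i:\reals^n\to\reals$ are convex and Lipschitz continuous with constants $c_g,c_h\ge0$, and $G=c_g+c_h>0$. The set $\mathcal C$ is closed and convex, $x_0\in\mathcal C$, and $f^\star=\inf_{\mathcal C}f>-\infty$. The order is $i_k=(k\bmod m)+1$, and the parameters $t>0$ and $\rho\in(0,2]$ are constant. We put $\gamma=\rho t$.
\end{assumption}

Both methods of \cite{AH} set $x_{k+1}=\mathcal P_{\mathcal C}(\rho z_k+(1-\rho)x_k)$, where
\begin{align*}
\text{(R-IPG1)}\qquad& w_k=\prox_{tg_{i_k}}(x_k),\quad v_k\in\partial h_{i_k}(w_k),\quad z_k=w_k-tv_k,\\
\text{(R-IPG2)}\qquad& v_k\in\partial h_{i_k}(x_k),\quad z_k=\prox_{tg_{i_k}}(x_k-tv_k).
\end{align*}
If $c_g=0$, both are the incremental subgradient method with step size $\gamma$. If $c_h=0$, both are the relaxed incremental proximal method.

By the optimality condition for the proximal step, both methods have the form
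\begin{equation}\label{e-form}
x_{k+1}=\mathcal P_{\mathcal C}(x_k-\gamma d_k),\qquad d_k=u_k+v_k,\qquad u_k\in\partial g_{i_k}(p_k),\quad v_k\in\partial h_{i_k}(q_k).
\end{equation}
The evaluation points are $p_k=x_k-to^g_k$ and $q_k=x_k-to^h_k$. The offsets $o^g,o^h$ and two associated numbers $\mu^g,\mu^h$ are
\begin{equation}\label{e-offsets}
\begin{array}{lll}
\text{R-IPG1:}& (o^g,o^h)=(u,u),& (\mu^g,\mu^h)=(c_g/G,\,c_g/G),\\
\text{R-IPG2:}& (o^g,o^h)=(d,0),& (\mu^g,\mu^h)=(1,0).
\end{array}
\end{equation}
In either case $\|o^g_k\|\le\mu^gG$, $\|o^h_k\|\le\mu^hG$, and
\begin{equation}\label{e-ident}
\ip{u_k}{o^g_k}+\ip{v_k}{o^h_k}=\ip{u_k}{d_k},\qquad c_g\mu^g+c_h\mu^h=c_g.
\end{equation}

\subsection{Worst-Case Errors}

Let $\bar x_\ell=\frac1{\ell m}\sum_{k<\ell m}x_k$ be the average over $\ell$ cycles. For a given method and given $m,t,\rho,c_g,c_h$, define
\begin{gather*}
\Eit=\sup\,\liminf_{k\to\infty}\,(f(x_k)-f^\star),\qquad
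\Eend=\sup\,\liminf_{\ell\to\infty}\,(f(x_{\ell m})-f^\star),\\
\Eavg=\sup\,\limsup_{\ell\to\infty}\,(f(\bar x_\ell)-f^\star).
\end{gather*}
The suprema are over all dimensions, problems, starting points and choices of subgradients allowed by Assumption~\ref{a-main}. A superscript $\circ$ restricts the supremum to unconstrained problems, $\mathcal C=\reals^n$. The bound \eqref{e-AH} is a bound on $\Eit$.

\subsection{Basic Estimates}

Fix $y\in\mathcal C$ and put $R_k=\|x_k-y\|$. The subgradient inequality, \eqref{e-ident} and the nonexpansiveness of $\mathcal P_{\mathcal C}$ give the usual one-step estimate
\begin{align}
g_{i_k}(p_k)+h_{i_k}(q_k)-g_{i_k}(y)-h_{i_k}(y)&\le\ip{d_k}{x_k-y}-t\ip{u_k}{d_k}\notag\\
&\le\frac{R_k^2-R_{k+1}^2}{2\gamma}+\frac\gamma2\|d_k\|^2-t\ip{u_k}{d_k}.\label{e-step}
\end{align}
Let $N=\ell m$. We regard the first $N$ terms of a sequence as a sequence indexed by $\mathbb Z_N$. Such sequences carry the inner product $\ip z{z'}_N=\frac1N\sum_k\ip{z_k}{z'_k}$, the norm $\|\cdot\|_N$ and the shift $(Sz)_k=z_{k+1}$.

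Put $\Delta=x_N-x_0$. Since $\|\Delta\|\le R_0+R_N$, we have $R_0^2-R_N^2+2s\|\Delta\|\le(R_0+s)^2$ for $s\ge0$. Summing \eqref{e-step} therefore gives, for every $L\ge0$,
\begin{multline}\label{e-sum}
\frac1\ell\sum_{k<N}\bigl(g_{i_k}(p_k)+h_{i_k}(q_k)\bigr)-f(y)+\frac{LmG\|\Delta\|}{\ell}\\
\le\frac{(R_0+L\gamma mG)^2}{2\gamma\ell}+m\Bigl(\frac\gamma2\|d\|_N^2-t\ip ud_N\Bigr).
\end{multline}
Finally, define $e_k=(x_k-x_{k+1})/\gamma$ and $X_k=x_k-(k/N)\Delta$, and let $\bar e=-\Delta/(\gamma N)$ be the mean of $e$. Then
\begin{equation}\label{e-X}
(I-S)X=\gamma(e-\bar e),\qquad \|e\|_N^2\le\ip de_N,\qquad \|e-\bar e\|_N\le\|e\|_N\le\|d\|_N\le G.
\end{equation}
The middle inequality is the variational inequality for the projection in \eqref{e-form}, tested at $x_k\in\mathcal C$.

\section{Polygonal Orbits}\label{s-orbits}

Every closed planar polygon with $m$ sides of length at most $\gamma G$ is an orbit of the methods. We use a third coordinate to hide the minimizer.

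\begin{proposition}\label{p-orbit}
Let $x_0\in\mathbb C$. Let $u_k,v_k\in\mathbb C$, $0\le k<m$, satisfy $|u_k|\le c_g$, $|v_k|\le c_h$ and $\sum_kd_k=0$, where $d_k=u_k+v_k$. Define $x_{k+1}=x_k-\gamma d_k$, define $p_k,q_k$ by \eqref{e-offsets}, and put
\[
A(z)=\sum_{k<m}\bigl(c_g|z-p_k|+c_h|z-q_k|\bigr),\qquad B=\sum_{k<m}\Bigl(\frac\gamma2|d_k|^2-t\ip{u_k}{d_k}\Bigr).
\]
For every $\epsilon\in(0,1)$ and $\xi_0>0$, there is an unconstrained problem on $\mathbb C\times\reals$ satisfying Assumption~\ref{a-main} whose iterates are $(x_{k\bmod m},\xi_0)$, and for which
\[
f(z,\xi_0)-f^\star\ge(1-\epsilon)A(z)+B-\epsilon mG\xi_0\qquad\text{for all }z\in\mathbb C.
\]
It has a minimizer within distance $\xi^\star=\frac2\epsilon\max_k\max\{|x_0-p_k|,|x_0-q_k|\}$ of the starting point.
\end{proposition}

\begin{proof}
For $0\le k<m$, let
\begin{align*}
g_{k+1}(z,\xi)&=\max\bigl\{\ip{u_k}{z-p_k},\ c_g\bigl((1-\epsilon)|z-p_k|-\epsilon\xi\bigr)\bigr\},\\
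h_{k+1}(z,\xi)&=\max\bigl\{\ip{v_k}{z-q_k},\ c_h\bigl((1-\epsilon)|z-q_k|-\epsilon\xi\bigr)\bigr\}.
\end{align*}
These functions are convex and have the required Lipschitz constants. They are affine near $(p_k,\xi_0)$ and $(q_k,\xi_0)$, respectively, with gradients $(u_k,0)$ and $(v_k,0)$. Hence the method follows the polygon, and no choice of subgradient arises.

Summing $|x_{k+1}|^2=|x_k|^2-2\gamma\ip{d_k}{x_k}+\gamma^2|d_k|^2$ over a cycle gives $\sum_k\ip{d_k}{x_k}=\frac\gamma2\sum_k|d_k|^2$. By \eqref{e-ident}, the first entries of the maxima thus add up to the constant $-B$. These entries are all active at $(x_0,\xi)$ when $\xi\ge\xi^\star$, so $f^\star=-B$ is attained there. Adding the second entries gives the stated inequality.
\end{proof}

As $\epsilon\to0$, the lower bound on the error at $z$ tends to $A(z)+B$. We mostly use the \emph{regular orbit} generated by $u,v\in\mathbb C$, namely
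\begin{equation}\label{e-regular}
u_k=u\zeta^k,\qquad v_k=v\zeta^k,\qquad x_k=\frac{\gamma(u+v)}{1-\zeta}\,\zeta^k=\frac\gamma2(1+\ii\kappa)(u+v)\zeta^k.
\end{equation}

\section{Error Bounds for the Iterates}\label{s-iter}

\subsection{A Chord Inequality}

The arguments in \cite{NB,Ber,AH} compare an iterate with one evaluation point of each component. By convexity, we may instead compare it with a weighted mean of all the evaluation points of that component. We take the weights from the Fej\'er kernel. With $N=\ell m$ and $\omega=e^{2\pi\ii/N}$, define
\[
F(r)=\Bigl|\frac1\ell\sum_{s=0}^{\ell-1}\omega^{sr}\Bigr|^2,\qquad (T_jz)_k=\sum_{r\in\mathbb Z_N,\ r\equiv j\ (\mathrm{mod}\ m)}F(r)\,z_{k+r}.
\]
These operators commute with $S$ and with each other, $T_0=I$, and $T_j^*=T_{m-j}$.

\begin{proposition}\label{p-chord}
Let $0\le j<m$. The weights in $T_j$ sum to one, and every sequence $z$ on $\mathbb Z_N$ satisfies
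\begin{equation}\label{e-chord}
\|(I-T_j)z\|_N\le C_j\|(I-S)z\|_N.
\end{equation}
Moreover, the sequence $\phi_k=k/N$, $0\le k<N$, satisfies $\frac1N\sum_k|\phi_k-(T_j\phi)_k|\le(3+\ln\ell)/\ell$.
\end{proposition}

For $\ell=1$ we have $T_j=S^j$, and \eqref{e-chord} is the classical inequality for closed $m$-gons \cite{Luk}. The proposition keeps the same constant for a path that closes only after $\ell$ cycles.

\begin{proof}
We first show that
\begin{equation}\label{e-trig}
|\sin(\pi js/m)|\le C_j\sin(\pi s/m),\qquad s=0,1,\dots,m.
\end{equation}
By symmetry we may assume $1\le j,s\le m/2$. Let $\psi(a)=\sin(\min\{a,\pi/2\})$ for $a>0$. Since $a\cot a$ decreases to zero on $(0,\pi/2]$, the function $\ln\psi(a)$ is concave in $\ln a$. Hence $\psi(a)\psi(jsa)\le\psi(ja)\psi(sa)$. Taking $a=\pi/m$ and using $|\sin|\le\psi$ proves \eqref{e-trig}.

Next, $F(r)=\ell^{-2}\sum_{|b|<\ell}(\ell-|b|)\omega^{br}$. The sum of $\omega^{(\nu+b)r}$ over $r\equiv j$ is $\ell\omega^{(\nu+b)j}$ if $\ell$ divides $\nu+b$, and zero otherwise. Write a frequency $0\le\nu<N$ as $\nu=(s+\lambda)\ell$, with $s$ an integer and $0\le\lambda<1$. The eigenvalue of $T_j$ on the sequence $(\omega^{\nu k})_k$ is then
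\[
\tau_j(\nu)=(1-\lambda)\zeta^{js}+\lambda\zeta^{j(s+1)}.
\]
In particular $\tau_j(0)=1$, so the weights sum to one. By \eqref{e-trig} and the concavity of the sine on $[0,\pi]$,
\[
|1-\tau_j(\nu)|\le2C_j\Bigl((1-\lambda)\sin\frac{\pi s}m+\lambda\sin\frac{\pi(s+1)}m\Bigr)\le2C_j\sin\frac{\pi\nu}N=C_j|1-\omega^\nu|.
\]
Parseval's identity gives \eqref{e-chord}.

For the last claim, choose representatives $|r|\le N/2$. The mean over $k$ of $|\phi_{k+r}-\phi_k|$ is at most $2|r|/N$, so the terms with $|r|<m$ contribute at most $2/\ell$. For each $s\ge1$, at most two terms have $sm\le|r|<(s+1)m$. Since $F(r)\le m^2/(4r^2)$, they contribute at most $1/(s\ell)$ together. Summing over $s\le\ell$ completes the proof.
\end{proof}

\subsection{The Sharp Constant}

\begin{proposition}\label{p-main}
For either method, let
\[
\Lambda=\frac{\gamma G^2}2\Bigl(m+\csc^2\frac\pi{2m}\Bigr)-tmc_gG,\qquad \Lambda_+=\Lambda+(25+4\ln m)\frac{tc_gG}\rho.
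\]
For all $y\in\mathcal C$ and $\ell\ge1$,
\begin{equation}\label{e-main}
\frac1{\ell m}\sum_{k<\ell m}f(x_k)-f(y)\le\frac{\bigl(\|x_0-y\|+(3+\ln\ell)\gamma mG\bigr)^2}{2\gamma\ell}+\Lambda_+.
\end{equation}
Furthermore,
\[
\Lambda-tc_gG\le\Eit^\circ\le\Eit\le\Lambda_+.
\]
In particular, $\Eit^\circ=\Eit=\Lambda$ if $c_g=0$. We also have $\Eit^\circ=\Lambda$ if $c_h=0$, $\rho=1$ and $m\ge5$.
\end{proposition}

\begin{proof}
The upper bounds are proved in Appendix~\ref{app-main}. For the lower bound, take the regular orbit with $u=c_g$ and $v=c_h$. Then $B=m(\frac12\gamma G^2-tc_gG)$ and
\[
x_0-p_k=\gamma GC_k\,e^{\ii\pi(k-1)/m}+t\mu^gG\zeta^k,
\]
so $|x_0-p_k|\ge\gamma GC_k+t\mu^gG\cos(\pi(k+1)/m)$. The same holds for $q_k$ with $\mu^h$. The cosines sum to $-1$ over $0\le k<m$, and \eqref{e-ident} gives $A(x_0)\ge\gamma G^2K-tc_gG$. By symmetry, $A$ has the same value at every $x_k$. Proposition~\ref{p-orbit} now gives $\Eit^\circ\ge\Lambda-tc_gG$. If $c_h=0$ and $\rho=1$, then $p_k=x_{k+1}$, so $A(x_0)=\gamma G^2K$ and $\Eit^\circ\ge\Lambda$.
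\end{proof}

Setting $c_g=c_h=c$ yields the expansion of $\beta$ stated in the introduction.

\begin{remark}
When $c_g=0$, the leading term is already attained by $\ell_1$ regression in the plane. Take $h_{k+1}(x)=G|\ip{e^{\ii\pi k/m}}{x}|$ for $0\le k<m$. The points $x_k=\gamma Ge^{\ii\pi k/m}/(1-e^{\ii\pi/m})$ satisfy $\ip{e^{\ii\pi k/m}}{x_k}=\gamma G/2>0$, so they form an orbit of period $2m$. On this orbit, $f(x_k)-f^\star=\frac12\gamma G^2\csc^2\frac{\pi}{2m}$. Thus paths that do not close after one cycle can be nearly extremal.
\end{remark}

\begin{remark}
In the arXiv text of \cite{AH}, the constant for R-IPG1 is printed as $\beta=4+(1-\rho+\alpha)/(\rho m)$, where $\alpha=1/(2-\rho)$ for $\rho\le3/2$. The proof there gives $4(1-\rho)$ in place of $1-\rho$, and the printed value fails when $\rho m\le1/2$. Indeed, for $g_i=h_i=c|x|$ on $\reals$, the point $x_0=tc$ is stationary if $v_k=-c$. Its error is $2tmc^2$, whereas the printed bound is at most $\frac74tmc^2$.
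\end{remark}

\subsection{Iterates at the End of a Cycle}

The bound of \cite{NB} is stated for the iterates $x_{\ell m}$. For these, the sharp factor is $1/4$.

\begin{proposition}\label{p-end}
For either method, both $\Eend$ and $\Eend^\circ$ differ from $\gamma G^2(\lfloor m^2/4\rfloor+m/2)$ by at most $2tmc_gG$.
\end{proposition}

\begin{proof}
Sum \eqref{e-step} over the $m$ indices $k$ with $-\lfloor m/2\rfloor\le k-\ell m<\lceil m/2\rceil$. We have $\|x_k-x_{\ell m}\|\le\gamma G|k-\ell m|$, and the numbers $|k-\ell m|$ sum to $\lfloor m^2/4\rfloor$. The offsets cost at most $tmc_gG$ in total, and so do the terms $-t\ip{u_k}{d_k}$. The windows for consecutive $\ell$ are adjacent, so the terms $R_k^2$ telescope. Averaging over $\ell$ and taking the infimum over $y$ gives the upper bound.

For the lower bound, use a closed polygon with sides $\gamma G$ and $|x_k-x_0|=\gamma G\min\{k,m-k\}$. For even $m$ this is a segment traversed out and back. For odd $m$ it is an isosceles triangle whose base is one step. With $u_k=(c_g/G)d_k$ we have $A(x_0)\ge\gamma G^2\lfloor m^2/4\rfloor-tmc_gG$ and $B=m(\frac12\gamma G^2-tc_gG)$, and Proposition~\ref{p-orbit} applies.
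\end{proof}

\section{Averaging and Optimal Relaxation}\label{s-avg}

\subsection{The Exact Error of the Averaged Iterate}

For $u,v\in\mathbb C$, let $d=u+v$ and $x=\frac\rho2(1+\ii\kappa)d$, and let $o^g,o^h$ be as in \eqref{e-offsets}. Define
\begin{equation}\label{e-M}
M=\max_{|u|\le c_g,\ |v|\le c_h}\Bigl\{c_g|x-o^g|+c_h|x-o^h|+\frac\rho2|d|^2-\ip ud\Bigr\},\qquad \Gamma=\frac{2M}{\rho G^2}.
\end{equation}
Neither number depends on $t$.

\begin{proposition}\label{p-avg}
Suppose that $\mathcal C=\reals^n$ or $c_g=0$. Then either method satisfies
\begin{equation}\label{e-avg}
f(\bar x_\ell)-f(y)\le\frac{\bigl(\|x_0-y\|+\frac12\gamma mG\bigr)^2}{2\gamma\ell}+tmM
\end{equation}
for all $y\in\mathcal C$ and $\ell\ge1$. Moreover, for all parameters allowed by Assumption~\ref{a-main},
\[
\Eavg^\circ=tmM=\tfrac12\gamma mG^2\,\Gamma.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app-avg} for \eqref{e-avg}, which implies $\Eavg^\circ\le tmM$. The regular orbit generated by a maximizer in \eqref{e-M} has mean zero and $A(0)+B=tmM$. Proposition~\ref{p-orbit} gives the reverse inequality.
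\end{proof}

\begin{remark}
For a regular orbit, $A$ is convex and invariant under multiplication by $\zeta$, so $A(z)\ge A(0)$ for all $z$. Hence no other affine combination of the iterates has a smaller worst-case limiting error than $tmM$.
\end{remark}

\subsection{The Effect of Relaxation}

The first term in \eqref{e-avg} depends only on the product $\gamma=\rho t$. For a fixed product, the effect of $\rho$ is described by $\Gamma$.

\begin{proposition}\label{p-gamma}
Let $\theta=2c_g/(\rho G)-1$. For either method,
\begin{equation}\label{e-gamma}
\Bigl|\Gamma-1-\csc\frac\pi m\Bigr|\le\frac{4c_g}{\rho G}\qquad\text{and}\qquad\Gamma\ge\frac\kappa2.
\end{equation}
If $c_h=0$, then $\theta=2/\rho-1$ and
\[
\Gamma=\begin{cases}(\theta^2+\kappa^2)/(4\theta)&\text{if }\kappa<\sqrt3\,\theta,\\[1mm] \sqrt{\theta^2+\kappa^2}-\theta&\text{otherwise.}\end{cases}
\]
In this case, $\Gamma=\kappa/2$ if and only if $\rho$ equals
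\[
\rho^\star=\frac{2}{1+\cot(\pi/m)}.
\]
\end{proposition}

\begin{proof}
The expression in \eqref{e-M} differs from $G|x|+\frac\rho2|d|^2$ by at most $2c_gG$. The latter has maximum $\frac\rho2G^2(\csc\frac\pi m+1)$, which proves the first estimate.

Now take $u=(c_g/G)d$ and $|d|=sG$ with $0\le s\le1$. By \eqref{e-ident}, $c_g|x-o^g|+c_h|x-o^h|\ge|Gx-c_gd|$, and hence
\begin{equation}\label{e-s}
\Gamma\ge\max_{0\le s\le1}\bigl\{s\sqrt{\theta^2+\kappa^2}-\theta s^2\bigr\}.
\end{equation}
If $c_h=0$, this choice covers all of \eqref{e-M} and equality holds, which gives the formula for $\Gamma$. In general, $s=1/\sqrt2$ gives $\Gamma\ge\sqrt{(\theta^2+\kappa^2)/2}-\theta/2\ge\kappa/2$, and the last inequality is strict unless $\theta=\kappa$. For $c_h=0$ and $\theta=\kappa$, the formula gives $\Gamma=\kappa/2$.
\end{proof}

\begin{remark}
The optimal parameter overrelaxes for $m\le3$, equals $1$ for $m=4$, and underrelaxes for $m\ge5$, with $\rho^\star\sim2\pi/m$. For $m=2$ we obtain $\rho^\star=2$ and $\Gamma=0$; the method is then Peaceman--Rachford splitting \cite{LM}. Relaxation of order $1/m$ has appeared before in upper bounds for Kaczmarz's method on consistent linear systems \cite{DS}.
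\end{remark}

\subsection{A Fixed Number of Cycles}

For $R>0$, let
\[
W_\ell(\rho)=\inf_{t>0}\ \sup\ \bigl(f(\bar x_\ell)-f^\star\bigr),
\]
where the supremum is over the unconstrained problems that have a minimizer within distance $R$ of $x_0$.

\begin{proposition}\label{p-horizon}
Let $m\ge3$. For either method and every $\rho\in(0,2]$,
\[
\lim_{\ell\to\infty}\sqrt\ell\;W_\ell(\rho)=GR\sqrt{m\Gamma}.
\]
Even if $\rho$ may depend on $\ell$,
\[
\liminf_{\ell\to\infty}\sqrt\ell\,\inf_{0<\rho\le2}W_\ell(\rho)\ge GR\sqrt{\frac m2\cot\frac\pi m}.
\]
If $c_h=0$, this value is attained with $\rho=\rho^\star$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app-horizon}.
\end{proof}

For comparison, consider deterministic methods that query the value and a subgradient of an $mG$-Lipschitz convex function $\ell$ times. In sufficiently high dimension, their best possible guarantee is $mGR/\sqrt{\ell+1}$ \cite{DT}, so they need about $(mGR/\varepsilon)^2$ passes through the data to reach accuracy $\varepsilon$. The estimates in \cite{NB,Ber,AH} give the same leading count for the cyclic methods.

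By Propositions~\ref{p-gamma} and~\ref{p-horizon}, the true count for the averaged iterate is asymptotically $\Gamma/m$ times this number. As $m\to\infty$, the ratio $\Gamma/m$ tends to $1/\pi$ for every fixed $\rho$, and to $1/(2\pi)$ for the purely proximal method with $\rho=\rho^\star$.

\section{Conclusions}\label{s-concl}

For fixed $\rho$ and $m\to\infty$, the worst limiting errors of R-IPG1 and R-IPG2 on unconstrained problems are the following multiples of $\rho tm^2G^2$. The values for $\Eend$ and $\Eit$ also hold with constraints.
\begin{center}
\begin{tabular}{cccc}
\hline
earlier upper bound & ends of cycles & all iterates & averaged iterate\\
\hline
$1/2$ & $1/4$ & $2/\pi^2$ & $1/(2\pi)$\\
\hline
\end{tabular}
\end{center}
Letting $\rho$ depend on $m$ can reduce the last entry to $1/(4\pi)$, when $c_h=0$, but never further.

Some questions remain. When $c_g>0$, our bounds on $\Eit$ generally leave a gap of order $tc_gG(\ln m)/\rho$, so they do not identify the best relaxation parameter for the iterates themselves. We have not determined the best parameter under constraints or with variable step sizes. Finally, $\rho^\star$ is optimal in the worst case over all convex Lipschitz components. A particular tomographic problem may favor another value, as the experiments in \cite{AH} suggest.

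\appendix

\section{Proof of the Upper Bounds in Proposition~\ref{p-main}}\label{app-main}

All indices $k+r$ that occur in $(T_jp)_k$ belong to the component $i_{k+j}$. By Lipschitz continuity and Jensen's inequality,
\[
g_{i_{k+j}}(x_k)\le\sum_{r\equiv j}F(r)\,g_{i_{k+r}}(p_{k+r})+c_g\|x_k-(T_jp)_k\|,
\]
and similarly for $h$ and $q$. For $o\in\{o^g,o^h\}$, define
\[
Z_j=(I-T_j)X+tT_jo,\qquad \Phi(o)=\sum_{j=0}^{m-1}\|Z_j\|_N.
\]
For $o=o^g$ we have $x-T_jp=Z_j+((I-T_j)\phi)\Delta$, and likewise for $q$ and $o^h$. We sum over $j$, average over $k$, and use the last part of Proposition~\ref{p-chord} together with \eqref{e-sum} for $L=3+\ln\ell$. This proves \eqref{e-main} with $\Lambda_+$ replaced by
\[
\Psi=c_g\Phi(o^g)+c_h\Phi(o^h)+m\Bigl(\frac\gamma2\|d\|_N^2-t\ip ud_N\Bigr).
\]
We now show that $\Psi\le\Lambda_+$. Put $\sigma=\|e\|_N$ and $\delta=\sqrt{G^2-\sigma^2}$.

We begin with $\Phi$. Let $(o,\mu)$ be $(o^g,\mu^g)$ or $(o^h,\mu^h)$, and put $\eta=\|o-\mu e\|_N$. For $1\le j<m$, let $H_j=\frac12(T_j+T_j^*)-T_j^*T_j$. Then
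\[
\tfrac12\bigl(\|Z_j\|_N^2+\|Z_{m-j}\|_N^2\bigr)=\|(I-T_j)X\|_N^2+2t\ip{H_jX}o_N+t^2\|T_jo\|_N^2.
\]
The operator $H_j$ is symmetric, commutes with $S$, and annihilates constants. Its eigenvalues $\operatorname{Re}(\bar\tau_j(1-\tau_j))$ are at most $1/4$, and their absolute values are at most $|1-\tau_j|$. Hence \eqref{e-X} and \eqref{e-chord} give
\begin{gather*}
\|H_jX\|_N\le\|(I-T_j)X\|_N\le\gamma C_j\sigma,\\
\ip{H_jX}e_N=\frac1\gamma\ip{H_jX}{(I-S)X}_N=\frac1{2\gamma}\ip{H_j(I-S)X}{(I-S)X}_N\le\frac{\gamma\sigma^2}8.
\end{gather*}
We write $o=\mu e+(o-\mu e)$ and use $\gamma\le2t$, $\mu\le1$ and $\|T_jo\|_N\le\mu G$ to obtain
\[
\tfrac12\bigl(\|Z_j\|_N^2+\|Z_{m-j}\|_N^2\bigr)\le\gamma^2C_j^2\sigma^2+2t\gamma C_jG\eta+\tfrac32t^2\mu G^2.
\]
The inequality $a\le(a^2+b^2)/(2b)$ with $b=\gamma C_jG$ then yields
\[
\tfrac12\bigl(\|Z_j\|_N+\|Z_{m-j}\|_N\bigr)\le\gamma C_j\Bigl(G-\frac{\delta^2}{2G}\Bigr)+t\eta+\frac{3t\mu G}{4\rho C_j}.
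\]
Also $\|Z_0\|_N\le t\mu G$. Since $C_j\ge\frac2\pi\min\{j,m-j\}$, we have $\sum_{j=1}^{m-1}C_j^{-1}\le\pi(1+\ln(m/2))\le5\ln m$. Therefore
\begin{equation}\label{e-Phi}
\Phi(o)\le\gamma K\Bigl(G-\frac{\delta^2}{2G}\Bigr)+mt\eta+t\mu G\Bigl(1+\frac{4\ln m}\rho\Bigr).
\end{equation}

Next we bound $\eta$ and $\ip ud_N$ in terms of $\delta$. For $w\in\{d,e\}$, \eqref{e-X} gives $\ip dw_N\ge\|w\|_N^2\ge\sigma^2$. Omitting any term with a zero denominator, we have
\[
\frac{\|u-\frac{c_g}Gw\|_N^2}{c_g}+\frac{\|v-\frac{c_h}Gw\|_N^2}{c_h}=\frac{\|u\|_N^2}{c_g}+\frac{\|v\|_N^2}{c_h}-\frac{2\ip dw_N-\|w\|_N^2}G\le\frac{\delta^2}G.
\]
Thus $\|u-\frac{c_g}Gw\|_N\le\delta\sqrt{c_g/G}$. In addition, $\|d-e\|_N^2\le\|d\|_N^2-\sigma^2\le\delta^2$. For both methods, the values $\eta^g,\eta^h$ of $\eta$ therefore satisfy $c_g\eta^g+c_h\eta^h\le\delta\sqrt{c_gG}$. The case $w=d$ gives
\[
\ip ud_N\ge\frac{c_g}G(G^2-\delta^2)-\delta\sqrt{c_gG}\ge c_gG-2\delta\sqrt{c_gG}.
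\]
Combining these estimates with \eqref{e-Phi} and \eqref{e-ident}, we get
\[
\Psi\le\Lambda-\tfrac12\gamma K\delta^2+3mt\delta\sqrt{c_gG}+tc_gG\Bigl(1+\frac{4\ln m}\rho\Bigr).
\]
The two terms with $\delta$ add up to at most $9m^2t^2c_gG/(2\gamma K)\le\frac94\pi^2tc_gG/\rho$. Since $\frac94\pi^2+\rho<25$, this proves \eqref{e-main}. Letting $\ell\to\infty$ and taking the infimum over $y$ gives $\Eit\le\Lambda_+$.

Finally, let $c_h=0$, $\rho=1$ and $\mathcal C=\reals^n$, so that $p_k=x_{k+1}$. We repeat the first paragraph with $f(p_k)$ in place of $f(x_k)$. The distances are then $\|p_k-(T_jp)_k\|$, with no offset. The increments of $p$ are $-td_1,\dots,-td_N$, whose root mean square is $t\|d\|_N+o(1)$ as $\ell\to\infty$, and $\|p_N-p_0\|\le\|\Delta\|+2tG$. By Proposition~\ref{p-chord}, $\Psi$ can thus be replaced by
\[
tGK\|d\|_N-\tfrac12tm\|d\|_N^2+o(1).
\]
For $m\ge5$ we have $K\ge m$, so this quadratic increases on $[0,G]$. Its value at $G$ is $\Lambda$, which gives $\Eit^\circ\le\Lambda$. \qed

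\section{Proof of the Upper Bound in Proposition~\ref{p-avg}}\label{app-avg}

Let $Q$ average a sequence on $\mathbb Z_N$ over each residue class modulo $m$. This is the orthogonal projection on the $m$-periodic sequences. Let $\Pi$ be the orthogonal projection on the $m$-periodic sequences with mean zero. Lipschitz continuity, Jensen's inequality and the Cauchy--Schwarz inequality give
\[
f(\bar x_\ell)\le\frac1\ell\sum_{k<N}\bigl(g_{i_k}(p_k)+h_{i_k}(q_k)\bigr)+mc_g\|Qp-\bar x_\ell\|_N+mc_h\|Qq-\bar x_\ell\|_N.
\]
Put $Y=\frac12(I+S)\Pi X$. By \eqref{e-X}, $(I-S)\Pi X=\gamma\Pi e$. The shift is an isometry, and $|1+\zeta^s|\le\kappa|1-\zeta^s|$ for $0<s<m$. Hence
\begin{equation}\label{e-Y}
\ip Ye_N=\ip Y{\Pi e}_N=0,\qquad\|Y\|_N\le\tfrac12\gamma\kappa\|e\|_N.
\end{equation}
The second estimate is a form of the discrete Wirtinger inequality \cite{FTT}.

We have $\Pi X=Y+\frac\gamma2(Qe-\bar e)$. With $j=k\bmod m$, it follows that
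\[
(Qx)_k-\bar x_\ell=Y_k+\frac\gamma2(Qe)_k+\frac{j+1-m/2}N\,\Delta.
\]
Since $QY=Y$, we obtain $\|Qp-\bar x_\ell\|_N\le\|Y+\frac\gamma2e-to^g\|_N+\|\Delta\|/(2\ell)$, and similarly for $q$. By \eqref{e-sum} with $L=1/2$, it remains to show that
\begin{equation}\label{e-red}
c_g\|Y+\tfrac\gamma2e-to^g\|_N+c_h\|Y+\tfrac\gamma2e-to^h\|_N+\tfrac\gamma2\|d\|_N^2-t\ip ud_N\le tM.
\end{equation}
If $c_g=0$, then $u=o^h=0$, and \eqref{e-Y} bounds the left-hand side by $\frac\gamma2G^2(\csc\frac\pi m+1)=tM$.

If $\mathcal C=\reals^n$, then $e=d$. Write $u=\lambda d+u^\perp$ with $\ip{u^\perp}d_N=0$, and define the complex numbers
\[
\hat d=\|d\|_N,\qquad\hat u=\lambda\|d\|_N-\ii\|u^\perp\|_N,\qquad\hat v=\hat d-\hat u,\qquad\hat x=\tfrac\rho2(1+\ii\kappa)\hat d.
\]
Then $|\hat u|=\|u\|_N\le c_g$, $|\hat v|=\|v\|_N\le c_h$ and $\ip{\hat u}{\hat d}=\ip ud_N$. By \eqref{e-Y},
\[
\|Y+\tfrac\gamma2d-tu\|_N^2\le\bigl(\tfrac\gamma2-t\lambda\bigr)^2\|d\|_N^2+\bigl(\tfrac\gamma2\kappa\|d\|_N+t\|u^\perp\|_N\bigr)^2=t^2|\hat x-\hat u|^2.
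\]
In the same way, $\|Y+\frac\gamma2d-td\|_N\le t|\hat x-\hat d|$ and $\|Y+\frac\gamma2d\|_N\le t|\hat x|$. The left-hand side of \eqref{e-red} is therefore at most $t$ times the expression in \eqref{e-M} at $(\hat u,\hat v)$. \qed

\section{Proof of Proposition~\ref{p-horizon}}\label{app-horizon}

Since $m\ge3$, \eqref{e-gamma} shows that $M>0$. Taking $t=R/\sqrt{2\rho mM\ell}$ in \eqref{e-avg} gives
\[
\limsup_{\ell\to\infty}\sqrt\ell\;W_\ell(\rho)\le R\sqrt{2mM/\rho}=GR\sqrt{m\Gamma}.
\]

For the lower bound, fix a maximizer $(u,v)$ in \eqref{e-M} and write $M=M_1+M_2$, where $M_1=c_g|x-o^g|+c_h|x-o^h|$. By \eqref{e-ident}, $M_2=\ip u{x-o^g}+\ip v{x-o^h}\le M_1$, so $M_1\ge M/2$. Fix $\epsilon>0$ with $\epsilon M_1\le M/4$.

For $s\in(0,1]$, apply Proposition~\ref{p-orbit} to the regular orbit generated by $(su,sv)$. A minimizer lies within distance $stD$ of the starting point, where $D>0$ can be chosen to depend only on $m$, $G$ and $\epsilon$. As $\xi_0\to0$, the lower bound on the error of $\bar x_\ell$ tends to $stm\bigl((1-\epsilon)M_1+sM_2\bigr)$. Put $t_0=\epsilon R/D$.

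If $t>t_0$, take $s=t_0/t$. Since $M_1+sM_2\ge\min\{M_1,M\}\ge M/2$, the worst-case error is at least $t_0mM/4$.

If $t\le t_0$, take the example for $s=1$ and step size $(1-\epsilon)t$, and multiply its functions by $1-\epsilon$. With step size $t$, the resulting problem has the same orbit. Introduce a fourth coordinate $\chi$, started at $R'=(1-\epsilon)R$, and add $\lambda c_g|\chi|$ to each $g_i$ and $\lambda c_h|\chi|$ to each $h_i$, where
\[
\lambda=\min\Bigl\{\epsilon,\ \frac{R'}{G(\gamma N+t)}\Bigr\}.
\]
Assumption~\ref{a-main} holds, and a minimizer lies within distance $R$. The new coordinate evolves separately from the others. For $k<N$ it is positive at all evaluation points, so $\chi_k=R'-k\gamma G\lambda$. Its average is at least $R'/2$, which adds at least $mG\lambda R'/2$ to the error. If $\lambda=\epsilon$, the error is at least $\epsilon mGR'/2$. Otherwise the worst-case error is at least
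\[
(1-\epsilon)^2\Bigl(\frac{R^2}{2t(\rho\ell+1/m)}+tm(M-\epsilon M_1)\Bigr).
\]
Minimizing over $t$ and collecting the cases, we obtain
\begin{equation}\label{e-W}
W_\ell(\rho)\ge\min\Biggl\{\frac{t_0mM}4,\ \frac{\epsilon mGR'}2,\ (1-\epsilon)^2R\sqrt{\frac{2m(M-\epsilon M_1)}{\rho\ell+1/m}}\Biggr\}.
\end{equation}
The first claim follows by letting $\ell\to\infty$ and then $\epsilon\to0$.

If $c_g=0$, then $W_\ell$ does not depend on $\rho$, and the second claim follows from \eqref{e-gamma}. Suppose $c_g>0$. Taking $s=1/2$ in \eqref{e-s} gives $\Gamma\ge\frac14\sqrt{\theta^2+\kappa^2}\ge\frac14(1+\theta)\cos\frac\pi m$, that is, $M\ge\frac14c_gG\cos\frac\pi m$. Also, $M_1$ is bounded uniformly in $\rho\in(0,2]$. Hence $\epsilon$ can be chosen independently of $\rho$, and the first two entries in \eqref{e-W} are bounded below uniformly. In the third entry,
\[
\frac{M-\epsilon M_1}{\rho\ell+1/m}=\frac{1-\epsilon M_1/M}{\ell\rho/M+1/(mM)}\ge\frac{1-O(\epsilon)}{4\ell/(G^2\kappa)+O(1)}
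\]
uniformly in $\rho$, by \eqref{e-gamma}. This proves the second claim. The last claim follows from the first and Proposition~\ref{p-gamma}. \qed

\end{document}
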